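\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sp}{\mathbb{S}_\pi}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\head}[1]{\par\vspace{5pt}\noindent{\bf #1:}}
\newcommand{\step}[2]{\par\vspace{5pt}\noindent{\bf Step \##1:} {\it #2.}}

\begin{document}

\title{The Local Minimax Risk of Integration\\ from Samples and Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators based on Stein's method use the score of a distribution to improve on Monte Carlo integration.
We determine how much improvement is possible for each individual target.
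The target may be any positive smooth density on a cube or on a connected open subset of $\R^d$, and the integrand is bounded and piecewise smooth.
Smoothness is measured relative to a known tiling of the domain.
No lower bound on the density, tail condition, log-concavity or spectral gap is assumed.
For estimators that use independent samples, integrand values and scores, but not density values, we give a variational formula for the local minimax mean square error.
It holds for every sample size $n\ge3$, up to constants that depend only on the dimension and the smoothness parameters.
The formula is the sum of an approximation term and the energy dissipated in an electrical network.
A single unbiased control functional attains it for all such targets simultaneously.
One consequence is a sharp threshold on the height of an energy barrier, above which no score-based estimator improves on the Monte Carlo exponent for the worst integrand, even when the samples fill the domain.
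\end{abstract}

\section{Introduction}

Suppose that an expectation
$$
\theta=\int f\dd\Pi
$$
is required, and that we hold $n$ draws $x_i$ from $\Pi$, the values $f(x_i)$, and the scores $\nabla\log\pi(x_i)$, where $\pi$ is the density of $\Pi$.
This is a common position in Bayesian computation, since the score does not involve the normalising constant.
\citet{OCBG} showed that such data can give a mean square error of order $n^{-1-2(a\wedge b)/d+\epsilon}$.
Here $d$ is the dimension, and $a$ and $b$ describe the smoothness of the score and of $f$.

Their theorem needs a bounded domain, a density bounded away from zero, and an integrand in a Hilbert space that depends on $\pi$.
They drew attention to each of these restrictions.
The restrictions exclude, or hide in a constant, the features that make a posterior hard to integrate: tails, bottlenecks and separated modes.
They therefore leave a basic question open.
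For a given target and a given $n$, how much are the scores worth?

\head{Main Contribution}
We answer this question, up to constant factors, for independent samples and bounded integrands.
Divide the domain into cubes on which $\log\pi$ and $f$ are smooth at the scale of the cube.
Let $\ell(x)$ be the side of the cube $Q$ containing $x$, and put $\eta(x)=(1+n\Pi(Q))^{-1/d}$.
We prove that the local minimax mean square error at $(\pi,f)$ is of order
\begin{equation}\label{eq:intro}
\sup_{G}\ \frac{\mathrm{Cov}_\Pi(f,G)^2}{n\int\big(G^2+\ell^2\eta^{-2a}|\nabla G|^2\big)\dd\Pi}
\ +\ \frac1n\int\eta^{2b}\dd\Pi .
\end{equation}
The constants do not depend on $n$, on the domain, or on how $\Pi$ distributes its mass.
The lower bound applies to every estimator based on the data above.
The upper bound is attained by one unbiased estimator, which is given only the cubes and the integers $a,b$.

Without the gradient term, the supremum in Eqn.~\ref{eq:intro} would be the Monte Carlo variance.
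The gradient term is the information supplied by the scores.
It acts as an electrical conductance, and is small where $\pi$ is small.
For example, take $\pi\propto n^{-V}$ on the unit cube, with $\min V=0$.
Then scores improve the Monte Carlo exponent for all admissible integrands if and only if the global minima of $V$ can be joined below the height $2a/(2a+d)$.

\head{Control Functionals}
Control variates built from the score were developed by \citet{AC} and \citet{Mira}.
\citet{OGC} made the construction non-parametric, and called the result a control functional.
See \citet{LMO} for a recent account.
On compact manifolds, \citet{Barp} replaced the assumption on $f$ by a Sobolev condition.
\citet{LZ} obtained faster than Monte Carlo rates under source conditions on the Stein kernel.
In both works the geometry of the target enters through constants or hypotheses that are left implicit.

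\head{Technical Contribution}
For the upper bound we fit a vector field by least squares.
The field is penalised in proportion to the local uncertainty about the score.
A leave-one-out argument shows that the unknown masses $\Pi(Q)$ can be replaced by counts, with no logarithmic loss.

For the lower bound, the difficulty is that scores are observed exactly.
Moving mass between distant regions changes the score in between, and the data would reveal this.
We flatten the perturbation around the sample points, so that the data do not change at all.
Subcritical percolation bounds the cost of flattening.
We then apply the van Trees inequality in a direction that depends on the sample.

Several of the tools are borrowed.
The local interpolation scheme follows the good cubes of \citet{KS}.
The leave-one-out argument is of the kind used by \citet{FW}.
Lower bounds by random bumps go back to \citet{Bakh}, and the van Trees method is described by \citet{GL}.

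\head{Relation to Other Work}
For a known uniform measure, optimal randomised rates are classical \citep{Bakh}, and \citet{Blanchet} study when fitted control variates attain them.
\citet{BRS} study kernel quadrature with a sampling density designed from the target.
In these settings the target is not unknown, so the first term of Eqn.~\ref{eq:intro} does not arise.

It is well known that score-based methods are insensitive to the weights of separated modes \citep{GDVM,WK}.
\citet{KHR} relate the efficiency of parametric score matching to isoperimetry.
Those results concern particular procedures, whereas Eqn.~\ref{eq:intro} is a two-sided statement about all of them.
Effective resistance is familiar from estimation with noisy relative measurements \citep{BH} and from metastability \citep{BEGK}.
In the latter the conductance is proportional to $\pi$.
Here it grows as $\pi^{1+2a/d}$ in well-sampled regions.

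\head{Outline}
Sec.~\ref{sec:methods} defines the estimator and states the theorems, including an upper bound for Markov chain samples.
Sec.~\ref{sec:examples} evaluates the risk for three families of targets, and Sec.~\ref{sec:conclusion} lists open problems.
All proofs are in the supplement, Sec.~\ref{sec:supp}.

\section{Methods}\label{sec:methods}

\subsection{Set-up and Notation}

Let $\X$ be a non-empty, connected, relatively open subset of either $\R^d$ or $[0,1]^d$.
Fix integers $a,b\ge1$ and a constant $K\ge1$.
\begin{enumerate}
\item[(A1)] $\X$ is the union of a family of closed dyadic cubes $Q$, called \emph{tiles}, that have disjoint interiors and are locally finite in $\X$.
The sides $\ell_Q$ of two intersecting tiles differ by a factor of at most $4$.
\item[(A2)] $\pi>0$ on $\X$ and $\log\pi\in C^{a+1}(\X)$.
On each tile, $\ell_Q^{|\alpha|}|\partial^\alpha\log\pi|\le K$ for $1\le|\alpha|\le a+1$.
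\item[(A3)] In the interior of each tile, $f$ is $C^b$ and $\ell_Q^{|\alpha|}|\partial^\alpha f|\le K$ for $0\le|\alpha|\le b$.
\end{enumerate}
Write $s=\nabla\log\pi$ and
$$
\nu_Q=n\Pi(Q),\qquad \eta_Q=(1+\nu_Q)^{-1/d}.
$$
Thus $\nu_Q$ is the expected number of samples in $Q$, and $\eta_Q$ is their spacing relative to $\ell_Q$.
We regard $\ell$ and $\eta$ as functions on $\X$ that are constant on tiles.
Write $Q\sim Q'$ if two tiles intersect, and $\avg_Q$ for the Lebesgue average over $Q$.
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $a,b,d,K$, unless stated otherwise.
Throughout, $n\ge3$.

\subsection{The Risk Functional}

For $G$ weakly differentiable in the interior of $\X$, define the energy
$$
\En(G)=n\int\big(G^2+\ell^2\eta^{-2a}|\nabla G|^2\big)\dd\Pi .
$$
Put
$$
B_n=\sup_{\En(G)\le1}\Big(\int(f-\theta)G\dd\Pi\Big)^2,
\qquad
A_n(q)=\frac1n\int\eta^{2q}\dd\Pi .
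$$
The quantity in Eqn.~\ref{eq:intro} is
$$
R_n=R_n(\pi,f)=B_n+A_n(b).
$$

The term $B_n$ has a discrete counterpart.
Let $j_Q=\int_Q(f-\theta)\dd\Pi$ and $c_Q=\nu_Q(1+\nu_Q)^{2a/d}$, and define
$$
B_n^{\rm net}=\sup\Big\{\Big(\sum_Qj_Qu_Q\Big)^2:\ \sum_Q\nu_Qu_Q^2+\sum_{Q\sim Q'}c_Q(u_Q-u_{Q'})^2\le1\Big\}.
$$
This is the energy dissipated in a network whose nodes are the tiles.
A current $j_Q$ enters at $Q$.
It can leave to earth through a conductance $\nu_Q$, which represents counting samples.
It can also pass to a neighbour through a conductance of order $c_Q$, which represents integrating the score.

\begin{lemma}\label{lem:net}
Under (A1--3), $B_n+A_n(a)\asymp B_n^{\rm net}+A_n(a)$.
In particular, $R_n\asymp B_n^{\rm net}+A_n(b)$ when $b\le a$.
\end{lemma}

\subsection{The Control Functional}\label{sec:estimator}

We use the Stein operator $\Sp[\phi]=\nabla\cdot\phi+s\cdot\phi$ of \citet{OGC}.
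Split the samples into sets $\D_0$ and $\D_0'$, each of size $m=\lfloor n/3\rfloor$, and a set $\D_1$ of size $n-2m$.

\subsubsection{Local Interpolation}

Let $p=\max(a+1,b)$.
By Markov's inequality for polynomials there is an integer $M=M(p,d)\ge2$ with the following property.
If a cube is cut into $M^d$ congruent subcubes and a point $z_i$ is chosen in each, then every polynomial $P$ of degree below $p$ satisfies $\sup|P|\le2\max_i|P(z_i)|$ on the cube.

Call a tile \emph{occupied} if it contains a point of $\D_0$, and let $\Omega$ be the union of the occupied tiles.
Call a dyadic cube inside a tile \emph{full} if each of its $M^d$ subcubes has a point of $\D_0$ in its interior.
For a function $g$ and a point $x$ in a tile $Q$, define $r(x)$ and $\hat g(x)$ as follows.
\begin{itemize}
\item If $x$ lies in a full cube, take the smallest one, and let its side be $r(x)\ell_Q$.
Fit a polynomial of degree below $p$ to $g$ by least squares, using the first sample in each subcube.
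Let $\hat g(x)$ be its value at $x$.
\item Otherwise put $r(x)=1$.
Let $\hat g(x)$ be the value of $g$ at the first sample in $Q$, or $0$ if $Q$ is unoccupied.
\end{itemize}
This defines $\hat f$ and, componentwise, $\hat s$.

\begin{lemma}\label{lem:interp}
Assume (A1--3). Almost everywhere on $\Omega$,
$$
|f-\hat f|\lesssim r^b,\qquad \ell|s-\hat s|\lesssim r^a,\qquad |\log\pi-\widehat{\log\pi}|\lesssim r^{a+1}.
$$
For independent samples, $\E\, r(x)^{q}\lesssim\eta(x)^{q}$ for $1\le q\le2p$ and almost every $x\in\X$.
\end{lemma}

\subsubsection{Fitting the Vector Field}

Let $\Phi$ be the space of fields $\phi\in L^2(\R^d;\R^d)$ that vanish outside $\Omega$ and whose distributional divergence lies in $L^2(\R^d)$.
The density $\pi$ is Lipschitz on the compact set $\Omega$.
Hence
\begin{equation}\label{eq:zero}
\int\Sp[\phi]\dd\Pi=\int_{\R^d}\nabla\cdot(\pi\phi)\dd x=0\qquad\text{for all }\phi\in\Phi.
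\end{equation}

Let $\mathcal P$ consist of the occupied tiles, together with the set $Q_*=\X\setminus\Omega$ if it is non-empty.
For $Q\in\mathcal P$ let $N_Q$ be the number of points of $\D_0'$ in $Q$.
For $(\beta,\phi)\in\R\times\Phi$ and an occupied tile $Q$, put
$$
L_Q(\beta,\phi)=\avg_Q\Big[(\hat f-\beta-\nabla\cdot\phi-\hat s\cdot\phi)^2+r^{2a}\ell^{-2}|\phi|^2\Big],
$$
and put $L_{Q_*}(\beta,\phi)=\beta^2$.
Define
\begin{equation}\label{eq:fit}
(\hat\beta,\hat\phi)=\arg\min\sum_{Q\in\mathcal P}(1+N_Q)\,L_Q(\beta,\phi).
\end{equation}
There are finitely many full cubes, so $r$ is bounded below.
Also $\int\nabla\cdot\phi\dd x=0$.
The quadratic part of the objective therefore controls $\phi$, $\beta$ and $\nabla\cdot\phi$, and the minimiser exists and is unique.
The estimator is
$$
I_n=\frac1{n-2m}\sum_{x_i\in\D_1}\big(f(x_i)-\Sp[\hat\phi](x_i)\big),
$$
where $\hat\phi$ and its divergence are evaluated through their Lebesgue representatives.
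It is linear in $f$, and it does not depend on $K$.

\subsection{Theoretical Results}

\subsubsection{The Case of Independent Samples}

\begin{theorem}\label{thm:upper}
Assume (A1--3), and let $x_1,\dots,x_n$ be independent draws from $\Pi$.
Then $I_n$ is unbiased and
$$
\E(I_n-\theta)^2\lesssim R_n(\pi,f).
$$
\end{theorem}

No estimator can do better, even if it is told $(\pi,f)$ in advance to within the resolution of the sample.
Let $\mathcal N_n(\pi,f)$ be the set of pairs $\pi'\propto\pi e^U$, $f'=f+g$, where $U,g\in C^\infty(\X)$, $|U|\le1$, and on each tile
\begin{equation}\label{eq:nbhd}
\begin{aligned}
\ell^{|\alpha|}|\partial^\alpha U|&\le\eta^{a+1-|\alpha|}&&\text{for }1\le|\alpha|\le a+1,\\
\ell^{|\alpha|}|\partial^\alpha g|&\le\eta^{b-|\alpha|}&&\text{for }0\le|\alpha|\le b.
\end{aligned}
\end{equation}
Such pairs satisfy (A2,3) with $K+1$ in place of $K$.

\begin{theorem}\label{thm:minimax}
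Assume (A1--3). Then
$$
\inf_{\hat I}\ \sup_{(\pi',f')\in\mathcal N_n(\pi,f)}\E\Big(\hat I-\int f'\dd\Pi'\Big)^2\ \asymp\ R_n(\pi,f).
$$
The infimum is over all measurable, possibly randomised, functions $\hat I$ of the data
$\{(x_i,f'(x_i),\nabla\log\pi'(x_i))\}_{i=1}^n$, where the $x_i$ are independent draws from $\Pi'$.
\end{theorem}

The competitors in Thm.~\ref{thm:minimax} may be biased, may be non-linear, and may depend on $(\pi,f)$.
By Thm.~\ref{thm:upper}, these freedoms are together worth at most a constant factor.

\subsubsection{The Case of Non-Independent Samples}

Let $P$ be a Markov kernel with invariant distribution $\Pi$.
\begin{enumerate}
\item[(A4)] $P$ has norm at most $\frac12$ on the mean-zero subspace of $L^2(\Pi)$.
The sets $\D_0$, $\D_0'$ and $\D_1$ are independent stationary runs of the chain.
\end{enumerate}
If the norm is $1-\gamma$ for some $\gamma>0$, the first condition holds after thinning by a factor $\lceil1/\gamma\rceil$.

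\begin{theorem}\label{thm:mcmc}
Under (A1--4), $I_n$ is unbiased and $\E(I_n-\theta)^2\lesssim(\log n)\,R_n(\pi,f)$.
\end{theorem}

We do not prove a lower bound for Markov chain samples.

\subsection{Commentary}

\head{On the Assumptions}
Every positive $C^{a+1}$ density and bounded $C^b$ integrand on a connected open set satisfy (A1--3) for some tiling, with $K=\max(1,\|f\|_\infty)$.
To see this, let $\lambda$ be the largest $1$-Lipschitz function that vanishes off $\X$ and lies below $1$, $|\partial^\alpha\log\pi|^{-1/|\alpha|}$ and $|\partial^\alpha f|^{-1/|\alpha|}$, for all relevant $\alpha\neq0$.
It is positive on $\X$.
As in the Whitney decomposition \citep[Ch.~VI]{SteinBook}, take the maximal dyadic cubes with $4\operatorname{diam}Q\le\inf_Q\lambda$.

The tiling specifies the smoothness class, and both the estimator and $R_n$ depend on it.
It need not say where the mass lies.
For example, unit cubes serve for every density on $\R^d$ whose score has bounded derivatives of orders $0,\dots,a$.
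In an open subset of $\R^d$ the tiles shrink towards the boundary.
The class then allows boundary singularities, and $R_n$ includes their cost.

\head{On Density Values}
Thm.~\ref{thm:minimax} concerns the information that Stein's method uses.
An unnormalised density $\tilde\pi\propto\pi$ carries more, because it compares distant regions directly.
This removes the term $B_n$.

\begin{proposition}\label{prop:values}
Assume (A1--3).
There is an unbiased estimator based on $\{(x_i,f(x_i),\tilde\pi(x_i))\}_{i=1}^n$, for independent draws $x_i$ from $\Pi$, whose mean square error is $\lesssim A_n(b\wedge(a+1))$.
\end{proposition}

\head{On Computation}
Cost is measured here by the number of samples and evaluations.
Eqn.~\ref{eq:fit} is a quadratic problem in a function space, and it requires no further evaluations of $f$ or $s$.
We do not analyse its discretisation or running time.

\section{Examples}\label{sec:examples}

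In this section and its proofs, constants and $o(1)$ terms may depend on the functions that define the example.

\subsection{Bounded Domains and Heavy Tails}

\begin{corollary}\label{cor:simple}
Let $f$ satisfy (A3) and not be almost everywhere constant.
\begin{enumerate}
\item[(i)] If $\X=[0,1]^d$ is a single tile and (A2) holds, then $R_n\asymp n^{-1-2(a\wedge b)/d}$.
\item[(ii)] Let $\X=\R^d$, with $\ell(x)\asymp1+|x|$, and let $\pi\propto(1+|x|^2)^{-(d+\kappa)/2}$ for some $\kappa>0$.
If $2(a\wedge b)\ne d$, then $R_n\asymp n^{-1-2(a\wedge b)/d}+n^{-2}$.
\end{enumerate}
\end{corollary}

Part (i) gives the exponent of \citet{OCBG} on the cube, with no $\epsilon$, and shows that it is optimal for $C^b$ integrands.
Their estimator and their class of integrands differ from ours.
Part (ii) shows that the exponent survives heavy tails until the mean square error reaches $n^{-2}$.

\subsection{Energy Barriers}

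Let $V\in C^{a+1}([0,1]^d)$ be non-constant, with $\min V=V(x_0)=0$.
Consider the targets $\pi_n\propto n^{-V}$, for which the temperature is $1/\log n$.
Congruent tiles of side $\asymp1/\log n$ give (A1,2), with $K$ independent of $n$.
Let $H(x)$ be the infimum, over paths from $x$ to $x_0$, of the largest value of $V$ on the path.

\begin{corollary}\label{cor:barrier}
The supremum of $R_n(\pi_n,f)$ over all $f$ satisfying (A3) is $n^{-1-\Gamma+o(1)}$, where
$$
\Gamma=\min_{x}\bigg\{V(x)+\bigg(\min\Big[\frac{2b}{d}\big(1-V(x)\big),\ \frac{2a}{d}\big(1-H(x)\big)-\big(H(x)-V(x)\big)\Big]\bigg)_+\bigg\}.
$$
In particular, $\Gamma>0$ if and only if $H(x)<\dfrac{2a}{2a+d}$ at every global minimiser $x$ of $V$.
\end{corollary}

Suppose that $\max V<1$, and that two global minima are separated by a barrier of height at least $2a/(2a+d)$.
Every tile then contains polynomially many samples on average, including the tiles at the top of the barrier.
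Even so, $\Gamma=0$.
By contrast, the estimator of Prop.~\ref{prop:values} improves the exponent by at least $\min\{1,2(b\wedge(a+1))/d\}$, whatever the barriers.

\section{Conclusion}\label{sec:conclusion}

Under (A1--3), the accuracy attainable from independent samples and their scores is given, up to constants, by $R_n(\pi,f)$.
A control functional attains it.
The difficulty that Stein's method has with separated modes is therefore a limit of the information used, and no choice of kernel or Stein operator can avoid it.

Three problems remain open here.
(i) The two-sided formula is proved only for bounded integrands.
(ii) The estimator takes the tiling and the smoothness as given, and it would be useful to learn them.
(iii) For a slowly mixing chain the counts are unreliable, and the sharp risk should involve the geometry of the chain as well as that of the target.

\section{Supplement}\label{sec:supp}

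\subsection{Additional Notation}

Put $F=f-\theta$, so that $|F|\le2K$.
The letters $c,C$ denote positive constants that depend only on $a,b,d,K$.
We use four elementary facts.

\begin{enumerate}
\item[(F1)] Each tile meets boundedly many others.
By (A2), $\pi$ is continuous and varies by a bounded factor on each tile.
Hence $\Pi(Q)$, $\nu_Q$ and $\eta_Q$ are comparable on intersecting tiles.

\item[(F2)] The tiles that meet $Q$ cover a relative neighbourhood of $Q$ of width $\gtrsim\ell_Q$.
So there is a smooth $\psi_Q:\X\to[0,1]$ that equals $1$ on $Q$, vanishes on all tiles not meeting $Q$, and has $|\partial^\alpha\psi_Q|\lesssim\ell_Q^{-|\alpha|}$ for $|\alpha|\le p$.
The functions $\chi_Q=\psi_Q/\sum_{Q'}\psi_{Q'}$ form a partition of unity with the same derivative bounds.

For a finite set $\mathcal O$ of tiles, define the cut-off $\chi^{\mathcal O}=\prod_{Q\notin\mathcal O}(1-\psi_Q)$.
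It vanishes on tiles outside $\mathcal O$, equals $1$ on tiles that meet only tiles of $\mathcal O$, and has $\ell|\nabla\chi^{\mathcal O}|\lesssim1$.

\item[(F3)] Writing $G_Q=\avg_QG$, we have
$$
\avg_Q(G-G_Q)^2+\max_{Q'\sim Q}(G_Q-G_{Q'})^2\lesssim\ell_Q^2\sum_{Q'\sim Q}\avg_{Q'}|\nabla G|^2 .
$$
Indeed, two tiles with a common point are joined by a chain of tiles containing that point, in which consecutive tiles share part of a face.
Apply the Poincar\'e inequality to $Q$ and to each consecutive pair.
Up to scaling there are finitely many shapes.

\item[(F4)] Since $\X$ is connected, (F1) leaves three possibilities: all $\nu_Q\ge1$; all $\nu_Q<1$; or some tile has $1\le\nu_Q\le C$.
Consequently, if any tile has $\nu_Q<1$, then $A_n(b)\gtrsim n^{-2}$.
\end{enumerate}

The lower bound also uses a finer mesh.
For $0<\delta\le1$, cut each tile into congruent dyadic \emph{cells} whose side lies in $(\delta\eta\ell/2,\delta\eta\ell]$.
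Cells are indexed by $k$, and inherit the values $\nu_k$ and $\eta_k$ from their tile.
Facts (F1--3) hold for cells, with the side of the cell in place of $\ell_Q$ and with constants independent of $\delta$.
Moreover,
\begin{equation}\label{eq:cellmass}
n\Pi(k)\asymp\delta^d\,\frac{\nu_k}{1+\nu_k}.
\end{equation}
Fix a non-zero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$.
Let $\omega_k$ be its rescaled copy on cell $k$.

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Given $G$ with $\En(G)\le1$, put $u_Q=G_Q$.
By (F1) and (F3), the network energy of $u$ is $\lesssim1$.
Conversely, given $u$ of network energy at most $1$, put $G=\sum_Qu_Q\chi_Q$.
On $Q$ we have $|G-u_Q|+\ell|\nabla G|\lesssim\max_{Q'\sim Q}|u_Q-u_{Q'}|$, so $\En(G)\lesssim1$.

In both cases $n\sum_Q\eta_Q^{-2a}\int_Q(G-u_Q)^2\dd\Pi\lesssim1$.
By Cauchy--Schwarz,
$$
\Big|\int FG\dd\Pi-\sum_Qj_Qu_Q\Big|^2\lesssim A_n(a).
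$$
This proves the first claim.
The second follows because $A_n(a)\le A_n(b)$ when $b\le a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
On a full cube, the least-squares fit reproduces polynomials of degree below $p$.
Its supremum is at most $2M^{d/2}$ times the largest absolute data value.
Taylor's theorem then gives the three error bounds.
At points in no full cube we have $r=1$, and the bounds follow directly from (A2,3).

Let $x\in Q$ and $i\ge0$.
If $r(x)=2^{-i}$, then the dyadic cube of side $2^{-i-1}\ell_Q$ containing $x$ is not full.
By (F1) this has probability $\lesssim\exp(-c\nu_Q2^{-id})$.
Hence
$$
\E\, r(x)^q\lesssim\sum_{i\ge0}2^{-iq}\exp(-c\nu_Q2^{-id})\lesssim(1+\nu_Q)^{-q/d}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $z=(\beta,\phi)$ and $\hat z=(\hat\beta,\hat\phi)$.

\step{1}{Reduce to the fitted losses}
Condition on $\D_0$ and $\D_0'$.
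By Eqn.~\ref{eq:zero}, $I_n$ has conditional mean $\theta$.
Its conditional variance is at most $3n^{-1}\int(f-\hat\beta-\Sp[\hat\phi])^2\dd\Pi$.
On $\Omega$,
$$
f-\hat\beta-\Sp[\hat\phi]=(\hat f-\hat\beta-\nabla\cdot\hat\phi-\hat s\cdot\hat\phi)+(f-\hat f)-(s-\hat s)\cdot\hat\phi .
$$
On $Q_*$ the left side is $f-\hat\beta$, and $r=1$ there.
Lemma~\ref{lem:interp} and (F1) therefore give
\begin{equation}\label{eq:step1}
\E(I_n-\theta)^2\lesssim\frac1n\,\E\sum_{Q\in\mathcal P}\Pi(Q)L_Q(\hat z)+A_n(b).
\end{equation}

\step{2}{Replace counts by masses}
Condition on $\D_0$.
We claim that, for every fixed $z\in\R\times\Phi$,
\begin{equation}\label{eq:oracle}
\E\Big[\sum_{Q\in\mathcal P}\Pi(Q)L_Q(\hat z)\,\Big|\,\D_0\Big]\le4\sum_{Q\in\mathcal P}\Big(\Pi(Q)+\frac3n\Big)L_Q(z).
\end{equation}

Each loss has the form $L_Q(z)=\|T_Qz-y_Q\|^2$, where $T_Q$ is a linear map into a Hilbert space.
Let $z_1$ minimise $\sum w_{Q'}L_{Q'}$, where all $w_{Q'}\ge1$.
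Let $z_2$ be the minimiser after one weight $w_Q$ is increased by $1$, and put $\Delta=z_2-z_1$.
Subtracting the two first-order conditions in the direction $\Delta$ gives
$$
\sum_{Q'}w_{Q'}\|T_{Q'}\Delta\|^2=-\langle T_Qz_2-y_Q,\,T_Q\Delta\rangle .
$$
Hence $\|T_Q\Delta\|\le L_Q(z_2)^{1/2}$, and so $L_Q(z_1)\le4L_Q(z_2)$.

Now add one independent draw from $\Pi$ to $\D_0'$.
Let $Q^+\in\mathcal P$ contain it, and let $N^+_Q$ and $\hat z^+$ be the new counts and the new minimiser.
The left side of Eqn.~\ref{eq:oracle} is $\E L_{Q^+}(\hat z)$.
By the previous paragraph and exchangeability,
$$
\E L_{Q^+}(\hat z)\le4\,\E L_{Q^+}(\hat z^+)=\frac4{m+1}\E\sum_QN_Q^+L_Q(\hat z^+)\le\frac4{m+1}\E\sum_Q(1+N_Q^+)L_Q(z).
$$
Since $\E N_Q^+=(m+1)\Pi(Q)$ and $m+1\ge n/3$, the claim follows.

\step{3}{Construct an ideal field}
The functions of finite energy form a Hilbert space with norm $\En^{1/2}$.
Let $G_*$ represent the functional $G\mapsto\int FG\dd\Pi$, so that $\En(G_*)=B_n$.
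Put
$$
\rho_*=nG_*,\qquad\phi_*=-n\ell^2\eta^{-2a}\nabla G_* .
$$
Then
\begin{equation}\label{eq:dual}
\int\big(\rho_*^2+\eta^{2a}\ell^{-2}|\phi_*|^2\big)\dd\Pi=nB_n .
\end{equation}
Every $G\in C_c^\infty(\R^d)$ has finite energy on $\X$, since $\ell$ is bounded on bounded sets and $\eta\ge(1+n)^{-1/d}$.
Testing against such $G$ shows that
$$
\nabla\cdot(\pi\phi_*)=\pi(F-\rho_*)
$$
as distributions on $\R^d$, where both $\pi\phi_*$ and the right side are extended by zero.

\step{4}{Restrict it to the occupied tiles}
Let $\chi$ be the cut-off in (F2) for the set of occupied tiles.
The function $\chi/\pi$ is Lipschitz and has compact support in $\X$.
So $\phi=\chi\phi_*$ belongs to $\Phi$, and
$$
F-\Sp[\phi]=\chi\rho_*+(1-\chi)F-\phi_*\cdot\nabla\chi .
$$
Take $z=(\theta,\phi)$ in Eqn.~\ref{eq:oracle}.
Let $J_Q$ be the indicator that $Q$ meets an unoccupied tile.
For occupied $Q$, Lemma~\ref{lem:interp} gives
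$$
L_Q(z)\lesssim\avg_Q\Big[\rho_*^2+(r^{2a}+J_Q)\ell^{-2}|\phi_*|^2+r^{2b}+J_Q\Big].
$$

We now average over $\D_0$, noting that $\rho_*$ and $\phi_*$ are not random.
If $\nu_Q\ge1$, then $\Pi(Q)+3/n\le4\Pi(Q)$ and $\E J_Q\lesssim e^{-c\nu_Q}\lesssim\eta_Q^{2p}$, and we use the moment bound in Lemma~\ref{lem:interp}.
If $\nu_Q<1$, then $r,J_Q\le1$ and $\eta_Q\asymp1$, and $Q$ is occupied with probability at most $n\Pi(Q)$.
In both cases
$$
\E\Big[1_{Q\text{ occupied}}\Big(\Pi(Q)+\frac3n\Big)L_Q(z)\Big]\lesssim\int_Q\big(\rho_*^2+\eta^{2a}\ell^{-2}|\phi_*|^2+\eta^{2b}\big)\dd\Pi .
$$
By Eqn.~\ref{eq:dual}, the sum over all tiles is $\lesssim nR_n$.

It remains to treat $Q_*$, for which $L_{Q_*}(z)=\theta^2\le K^2$.
We have
$$
\E\,\Pi(Q_*)\lesssim\sum_Q\Pi(Q)e^{-c\nu_Q}\lesssim nA_n(b).
$$
If all $\nu_Q\ge1$, a union bound shows that the same sum controls $n^{-1}\mathbb P(Q_*\neq\emptyset)$.
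Otherwise $n^{-1}\lesssim nA_n(b)$ by (F4).
So the right side of Eqn.~\ref{eq:oracle} has expectation $\lesssim nR_n$, and Eqn.~\ref{eq:step1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Step \#1 proves the upper bound.
Step \#2 proves the lower bound $A_n(b)$, and Steps \#3--7 prove the lower bound $B_n$.

\step{1}{The risk functional is stable on $\mathcal N_n$}
Let $(\pi',f')\in\mathcal N_n(\pi,f)$, and mark the quantities attached to this pair by primes.
Since $e^{-2}\le\pi'/\pi\le e^2$, we have $\eta'\asymp\eta$, $\En'\asymp\En$ and $A_n'(b)\asymp A_n(b)$.

Let $\En'(G)\le1$ and put $G_0=G-\int G\dd\Pi'$, so that $\En'(G_0)\le1$.
Then
$$
\int(f'-\theta')G\dd\Pi'=\int F\,G_0\frac{\pi'}{\pi}\dd\Pi+\int gG_0\dd\Pi' .
$$
Because $\ell\eta^{-a}|\nabla U|\lesssim1$, we have $\En(G_0\pi'/\pi)\lesssim1$.
The first term is therefore $\lesssim B_n^{1/2}$ in absolute value.
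The second is $\lesssim A_n(b)^{1/2}$, since $|g|\le\eta^b$.
Thus $R_n(\pi',f')\lesssim R_n(\pi,f)$, and Thm.~\ref{thm:upper} gives the upper bound.

\step{2}{Perturb the integrand}
In this step only, fix a constant $\delta$ so small that every cell has mass at most $1/(4n)$.
Form groups of cells as follows.
Each cell with $\nu_k\ge1$ is a group by itself.
Collect the other cells greedily into groups of mass between $1/(4n)$ and $1/(2n)$, and discard a remainder of mass at most $1/(4n)$.
By Eqn.~\ref{eq:cellmass}, every group has mass $\asymp1/n$.

The groups carry a fixed fraction of $\int\eta^{2b}\dd\Pi$.
Indeed, in the first case of (F4) nothing is discarded.
In the second, $\eta\asymp1$ and the groups have total mass at least $3/4$.
In the third, the tile with $1\le\nu_Q\le C$ is retained and contributes $\gtrsim1/n$.

Give each group an independent uniform sign, and let $\varepsilon_k$ be the sign of the group containing cell $k$.
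Put $g=c\sum_k\varepsilon_k\eta_k^b\omega_k$, summed over the retained cells.
For small $c$, $(\pi,f+g)\in\mathcal N_n(\pi,f)$.
Each group receives no sample with probability at least $1/2$.
Given the data, the signs of those groups are still independent and uniform.
The Bayes risk is therefore
$$
\gtrsim\sum_{\text{groups}}\Big(\int_{\text{group}}\eta^b\dd\Pi\Big)^2\gtrsim A_n(b).
$$

From now on we may assume that $B_n\ge A_n(b)$.
Write $\sigma=B_n^{1/2}$.

\step{3}{An inverse estimate}
We show that
\begin{equation}\label{eq:inverse}
\frac1n\int F^2\eta^{2a+2}\dd\Pi\lesssim\sigma^2 .
\end{equation}
Use the cells with $\delta=1$.
Let $P_k$ be the Taylor polynomial of $F$ of degree $b-1$ at the centre of cell $k$, so that $|F-P_k|\lesssim\eta_k^b$ on the cell.
Put
$$
Y=\sum_k\eta_k^{2a+2}\int_kP_k^2\dd\Pi<\infty,\qquad G=\sum_k\eta_k^{2a+2}\omega_kP_k .
$$
Equivalence of norms on polynomials gives $\En(G)\lesssim nY$ and $Y\lesssim\sum_k\int_kP_kG\dd\Pi$.
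Hence
$$
Y\lesssim\Big|\int FG\dd\Pi\Big|+\int\eta^b|G|\dd\Pi\le\big(\sigma+A_n(b)^{1/2}\big)\En(G)^{1/2}\lesssim\sigma(nY)^{1/2}.
$$
So $Y\lesssim n\sigma^2$.
Since $\int F^2\eta^{2a+2}\dd\Pi\lesssim Y+nA_n(b)$, Eqn.~\ref{eq:inverse} follows.

\step{4}{Construct a prior on the density}
We first choose a function $G$, supported on finitely many tiles, such that
\begin{equation}\label{eq:G}
\En(G)\le1,\qquad\int FG\dd\Pi\ge\sigma/2,\qquad |G|\lesssim1\text{ if some }\nu_Q<1 .
\end{equation}
By dominated convergence, $\chi^{\mathcal O}G_*\to G_*$ in energy as $\mathcal O$ exhausts the tiles.
After rescaling, this gives the first two properties, with $3\sigma/4$ in place of $\sigma/2$.
If some $\nu_Q<1$, then $\sigma\gtrsim1/n$ by (F4).
Truncating $G$ at a level $\pm\Lambda$ does not increase its energy, and changes $\int FG\dd\Pi$ by at most $K/(2n\Lambda)$.
A large constant $\Lambda$ then gives Eqn.~\ref{eq:G}.

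Now use the cells for a small $\delta$, to be fixed in Step \#7.
Constants that may depend on $\delta$ are written $C_\delta$.
All other constants are independent of it.
Let $G_k=\avg_kG$ and
$$
D_k=\max_{k'\sim k}|G_k-G_{k'}|,\qquad W=\sum_kG_k\chi_k .
$$
On cell $k$ we have $|W-G_k|\le D_k$, and $|\partial^\alpha W|\lesssim D_k(\delta\eta\ell)^{-|\alpha|}$ for $1\le|\alpha|\le a+1$.
With (F3), this gives
\begin{equation}\label{eq:D}
\sum_kn\Pi(k)\frac{D_k^2}{\eta_k^{2a+2}}\lesssim\delta^2,\qquad
n\int\frac{(W-G)^2}{\eta^{2a+2}}\dd\Pi\lesssim\delta^2,\qquad\En(W)\lesssim1 .
\end{equation}
Also $|G_k|\le C_\delta$ and $D_k\le C_\delta\eta_k^{a+1}$.
For $\nu_k\ge1$ these bounds follow from $\En(G)\le1$, Eqn.~\ref{eq:cellmass} and Eqn.~\ref{eq:D}.
For $\nu_k<1$ they follow from Eqn.~\ref{eq:G}, since then $\eta_k\asymp1$.

Let $\mathcal K$ be the finite set of cells within $2n$ steps, in the graph $\sim$, of a cell with $G_k\neq0$.
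For $\xi=(t,(\zeta_k)_{k\in\mathcal K})$ put
$$
U=tW+\sum_{k\in\mathcal K}\zeta_k\eta_k^{a+1}\chi_k,\qquad
\pi_\xi=\frac{\pi e^U}{Z_\xi},\qquad
\theta_\xi=\int f\dd\Pi_\xi ,
$$
where $Z_\xi=\int e^U\dd\Pi$.
Let the coordinates of $\xi$ be independent, each with density $\mu(u)\propto(\tau^2-u^2)_+^3$, where $\tau>0$.
Then
\begin{equation}\label{eq:U}
|U|\le C_\delta\tau,\qquad\ell^{|\alpha|}|\partial^\alpha U|\le C_\delta\tau\,\eta^{a+1-|\alpha|}\quad(1\le|\alpha|\le a+1).
\end{equation}
We require $\tau\le\min(1,1/C_\delta)$, so that $(\pi_\xi,f)\in\mathcal N_n(\pi,f)$.

\step{5}{Flatten the perturbation around the sample}
Call a cell \emph{hit} if it contains one of $x_1,\dots,x_n$.
Join each hit cell to every cell that meets it.
Call the connected components of the resulting graph \emph{clusters}, including the isolated cells.
Let $\tilde G_k=G_{k'}$, where $k'$ is the first cell, in a fixed enumeration, of the cluster containing $k$.
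Put
$$
\tilde W=\sum_k\tilde G_k\chi_k,\qquad v_k=\frac{\tilde G_k-G_k}{\eta_k^{a+1}} .
$$
The function $\tilde W$ is constant on each hit cell, so
\begin{equation}\label{eq:flat}
\nabla\tilde W(x_i)=0\qquad\text{for }i=1,\dots,n.
\end{equation}

Call a self-avoiding path $k_0\sim\dots\sim k_L$ \emph{open} if each of its edges has a hit endpoint.
An open path contains at least $\lceil L/2\rceil$ hit cells.
Almost surely at most $n$ cells are hit, so $L\le2n$, and hence $v_k=0$ for $k\notin\mathcal K$.

Given $\xi$, the probability that a specified set of cells are all hit is at most the product of the numbers $n\Pi_\xi(k)$ over that set.
We have $\Pi_\xi\le e^2\Pi$.
By (F1) and Eqn.~\ref{eq:cellmass}, a given path of length $L\ge1$ is therefore open with probability at most
$$
C^L\,\delta^{d(\lceil L/2\rceil-1)}\min_in\Pi(k_i),
$$
uniformly in $\xi$.

If $v_k\ne0$, then an open path leads from $k=k_0$ to the first cell of its cluster.
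Along that path, (F1) gives
$$
v_k^2\le C^L\sum_{i<L}\eta_{k_i}^{-2a-2}D_{k_i}^2 .
$$
At most $C^L$ paths of length $L$ pass through a given cell.
Summing over paths and using Eqn.~\ref{eq:D}, we obtain for all small $\delta$
\begin{equation}\label{eq:perc}
\sum_k\sup_\xi\E[v_k^2\mid\xi]\le\sum_{L\ge1}C^L\delta^{d(\lceil L/2\rceil-1)}\sum_kn\Pi(k)\frac{D_k^2}{\eta_k^{2a+2}}\lesssim\delta^2 .
\end{equation}
Since $n\Pi(k)\lesssim1$, it follows that
\begin{equation}\label{eq:Wtilde}
\E\,n\int\frac{(\tilde W-W)^2}{\eta^{2a+2}}\dd\Pi\lesssim\delta^2,\qquad\E\,n\int\tilde W^2\dd\Pi\lesssim1 .
\end{equation}

\step{6}{Integrate by parts in a direction that the data cannot see}
The joint density of $\xi$ and $x=(x_1,\dots,x_n)$ is
$$
h(\xi,x)=\mu(t)\prod_{k\in\mathcal K}\mu(\zeta_k)\prod_{i=1}^n\pi_\xi(x_i).
$$
It is $C^2$ and compactly supported in $\xi$.
For fixed $x$, let $\partial$ denote differentiation in $\xi$ along the vector $(1,(v_k)_{k\in\mathcal K})$.
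This vector depends on $x$ but not on $\xi$, and $\partial U=\tilde W$.

By Eqn.~\ref{eq:flat}, the observed scores are constant along lines in this direction.
The points $x_i$ and the values $f(x_i)$ are constant too.
Hence so is any estimator $\hat I$, after conditioning on its internal randomness.
We may assume that $\hat I$ has finite Bayes risk.
Integration along these lines gives
$$
\E\big[(\hat I-\theta_\xi)\,\partial\log h\big]=\E[\partial\theta_\xi],\qquad
\E(\partial\log h)^2=-\E\,\partial^2\log h .
$$
Let $\varkappa=-(\log\mu)''\ge0$, which has mean $\lesssim\tau^{-2}$ under $\mu$.
Then
$$
-\partial^2\log h=\varkappa(t)+\sum_{k\in\mathcal K}\varkappa(\zeta_k)v_k^2+n\,\mathrm{Var}_{\Pi_\xi}(\tilde W).
$$
By Eqns.~\ref{eq:perc} and \ref{eq:Wtilde}, this has expectation $\lesssim\tau^{-2}$.
Cauchy--Schwarz now yields
\begin{equation}\label{eq:vt}
\E(\hat I-\theta_\xi)^2\gtrsim\tau^2\,(\E\,\partial\theta_\xi)^2 .
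\end{equation}

\step{7}{The integral moves in this direction}
We have
$$
\partial\theta_\xi=\mathrm{Cov}_{\Pi_\xi}(f,\tilde W)=Z_\xi^{-1}\int F\tilde We^U\dd\Pi-\int F\dd\Pi_\xi\int\tilde W\dd\Pi_\xi ,
$$
where $e^{-1}\le Z_\xi\le e$.
Split the first integral as
$$
\int FG\dd\Pi+\int F(W-G)\dd\Pi+\int F(\tilde W-W)e^U\dd\Pi+\int FW(e^U-1)\dd\Pi .
$$
The first term is at least $\sigma/2$.
The second and third have expected absolute value $\lesssim\delta\sigma$, by Cauchy--Schwarz and Eqns.~\ref{eq:inverse}, \ref{eq:D} and \ref{eq:Wtilde}.
By the definition of $B_n$ and Eqns.~\ref{eq:D} and \ref{eq:U}, the fourth has absolute value at most
$$
\sigma\,\En\big(W(e^U-1)\big)^{1/2}\le C_\delta\tau\sigma .
$$

For the product term, $\int F\dd\Pi=0$ gives
$$
\Big|\int F\dd\Pi_\xi\Big|\le e\,\sigma\,\En(e^U-1)^{1/2}\le C_\delta\tau\sigma\sqrt n ,
$$
while $\E|\int\tilde W\dd\Pi_\xi|\lesssim n^{-1/2}$ by Eqn.~\ref{eq:Wtilde}.
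Altogether,
$$
\E\,\partial\theta_\xi\ge\Big(\frac1{2e}-C\delta-C_\delta\tau\Big)\sigma .
$$
Choose $\delta$ and then $\tau$, depending only on $a,b,d,K$, so that the bracket is at least $1/10$.
Eqn.~\ref{eq:vt} then shows that the Bayes risk is $\gtrsim\sigma^2=B_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mcmc}]
We use a standard operator estimate \citep[cf.][]{LP}.
Regard $\Pi$ also as the projection onto constants in $L^2(\Pi)$.
By (A4), $P=\frac12\Pi+\frac12P'$ with $\|P'\|\le1$.
For a Borel set $S$, let $D$ be multiplication by $e^{-1_S/2}$, and let $N_S$ count the visits to $S$ in a run of length $m$.
Then $\|DPD\|\le1-\frac12(1-e^{-1})\Pi(S)$, so
\begin{equation}\label{eq:chain}
\E\, e^{-N_S}=\langle D1,(DPD)^{m-1}D1\rangle\lesssim e^{-cn\Pi(S)} .
\end{equation}
This supplies every bound on the probability of an empty set used in Lemma~\ref{lem:interp} and Thm.~\ref{thm:upper}.
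The conditional variance of the average over $\D_1$ is at most three times its value for independent samples.
So only Step \#2 of the proof of Thm.~\ref{thm:upper} has to be replaced.

Condition on $\D_0$, and put $Y=\max_{Q\in\mathcal P}n\Pi(Q)/(1+N_Q)\le n$.
For fixed $z$, the definition of $\hat z$ gives
$$
\sum_Q\Pi(Q)L_Q(\hat z)\le\frac Yn\sum_Q(1+N_Q)L_Q(z).
$$
The event $n\Pi(Q)>y(1+N_Q)$ requires $n\Pi(Q)>y$.
By Eqn.~\ref{eq:chain} and Markov's inequality, it has probability $\lesssim e^{-cy/2}$ once $y\ge2/c$.
Since $\mathcal P$ has at most $n$ elements, $\mathbb P(Y>C\log n\mid\D_0)\lesssim n^{-2}$.
On that event, use $Y\le n$ and $1+N_Q\le n$.
We obtain Eqn.~\ref{eq:oracle} with $C\log n$ in place of $4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:values}]
We use the reciprocal identity of \citet{GD}.
On $\Omega$ let $\hat\pi=\exp(\widehat{\log\tilde\pi})$, and put
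$$
\beta=\frac{\int_\Omega\hat f\hat\pi\dd x}{\int_\Omega\hat\pi\dd x},\qquad
\Psi=1_\Omega\,(\hat f-\beta)\frac{\hat\pi}{\tilde\pi}.
$$
Then $\int\Psi\dd\Pi=0$.
The interpolation reproduces constants on $\Omega$, so Lemma~\ref{lem:interp} gives $|\hat\pi/\tilde\pi-1|\lesssim r^{a+1}$ there.
It also gives $|\hat f|,|\beta|\lesssim1$.
Since $r=1$ off $\Omega$, we have $|f-\beta-\Psi|\lesssim r^{b\wedge(a+1)}$ almost everywhere on $\X$.
Average $f-\Psi$ over $\D_1$ and apply the moment bound in Lemma~\ref{lem:interp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simple}]
In both parts there is a fixed $G\in C_c^\infty(\R^d)$ with $\int FG\dd\Pi\ne0$.
Its energy is $\lesssim n^{1+2a/d}$, so $B_n\gtrsim n^{-1-2a/d}$.

(i) Here $B_n^{\rm net}=0$ and $A_n(q)\asymp n^{-1-2q/d}$.
Apply Lemma~\ref{lem:net}.

(ii) The shell $2^i\le1+|x|<2^{i+1}$ meets boundedly many tiles, each of mass $\asymp2^{-i\kappa}$.
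Summing over shells gives $A_n(q)\asymp n^{-1-2q/d}+n^{-2}$ for $2q\ne d$.

Let $Q_0$ be a tile containing the origin.
Join each tile to $Q_0$ by a self-avoiding chain of tiles along a radial segment.
The tiles whose chains pass through a given $Q$ have total mass $\lesssim\Pi(Q)$.
Since $\sum_Qj_Q=0$,
$$
\Big|\sum_Qj_Qu_Q\Big|\lesssim\sum_Q\Pi(Q)|u_Q-u_{Q_0}|\lesssim\sum_{Q\sim Q'}\Pi(Q)|u_Q-u_{Q'}| .
$$
Cauchy--Schwarz gives $B_n^{\rm net}\lesssim\sum_Q\Pi(Q)^2/c_Q=A_n(a)$.
Thus $R_n\lesssim A_n(a\wedge b)$ by Lemma~\ref{lem:net}.
The matching lower bound follows from the first paragraph, from $A_n(b)\gtrsim n^{-1-2b/d}$, and from (F4).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:barrier}]
There are $n^{o(1)}$ tiles.
Put $w(y)=1-y+\frac{2a}d(1-y)_+$, which is decreasing in $y$.
Uniformly over tiles $Q$ and points $x\in Q$,
$$
\Pi_n(Q)=n^{-V(x)+o(1)},\qquad c_Q=n^{w(V(x))+o(1)} .
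$$
Hence
$$
A_n(q)=n^{-1-\min_x\{V(x)+\frac{2q}d(1-V(x))_+\}+o(1)} .
$$
Define $\gamma(x)=\max\{1+V(x),\,2V(x)+w(H(x))\}$.
Since $H\ge V$,
$$
\gamma=1+V+\Big(\frac{2a}d(1-H)-(H-V)\Big)_+\le1+V+\frac{2a}d(1-V)_+ .
$$
It suffices to prove that $\sup_fB_n=n^{-\min\gamma+o(1)}$.

For the upper bound, let $Q_0$ contain $x_0$, let $u$ have network energy at most $1$, and let $x\in Q$.
The conductances to earth give $|u_Q-u_{Q_0}|\le\nu_Q^{-1/2}+\nu_{Q_0}^{-1/2}$.
A chain of tiles along a nearly optimal path gives $|u_Q-u_{Q_0}|\le n^{-w(H(x))/2+o(1)}$.
Together these yield
$$
\Pi_n(Q)^2|u_Q-u_{Q_0}|^2\le n^{-\gamma(x)+o(1)} .
$$
Since $\sum_Qj_Q=0$, it follows that $B_n^{\rm net}\le n^{-\min\gamma+o(1)}$.
The same bound holds for $A_n(a)$, and hence for $B_n$ by Lemma~\ref{lem:net}.

For the lower bound, note that $H$ is Lipschitz, and is locally constant on the set $\{H>V\}$.
Fix $x$ with $H(x)>0$, and put
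$$
G(y)=\min\Big\{1,\ \big(C+(H(y)-H(x))\log n\big)_+\Big\}.
$$
For a suitable $C$ and all large $n$, we have $G=1$ on a tile containing $x$, and $G=0$ on $Q_0$.
Also $\ell|\nabla G|\lesssim1$, and $\nabla G$ vanishes almost everywhere outside a set on which $V=H(x)+o(1)$.
With $\bar G=\int G\dd\Pi_n\ge n^{-V(x)+o(1)}$, we get
$$
\En(G)\le n\bar G+n^{w(H(x))+o(1)} .
$$
Let $f$ be the indicator of the union of the tiles on which $G$ is not identically zero.
It satisfies (A3), and $\int FG\dd\Pi_n=(1-\theta)\bar G\ge\Pi_n(Q_0)\bar G$.
Therefore
$$
B_n\ge\frac{\Pi_n(Q_0)^2\,\bar G^2}{n\bar G+n^{w(H(x))+o(1)}}\ge n^{-\gamma(x)+o(1)} .
$$
Finally, $\gamma=1+2a/d$ wherever $H=0$.
This value is approached along points with $H\downarrow0$, because $H$ is continuous and non-constant and $0\le V\le H$.
So the infimum of $\gamma$ over $\{H>0\}$ equals $\min\gamma$.

For the last assertion, the minimum defining $\Gamma$ is attained.
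It is zero exactly when some $x$ has $V(x)=0$ and $\frac{2a}{d}(1-H(x))\le H(x)$.
\end{proof}

\end{document}
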